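# Universal Test Time Adaptation Using Quantile Recalibration in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel-wise test-time adaptation is cheap, but it treats one channel at a time, whereas corruptions mix channels. Adaptive Quantile Recalibration (AQR) matches the quantiles of each channel, and its known recovery guarantee assumes that the corruption also acts on each neuron separately. We determine what AQR can do in a deep network. Every parallel algorithm with one processor per test sample can be compiled into a linear network of comparable size that computes the identity when frozen. When AQR is applied to all of its neurons, the same network executes the algorithm exactly, up to batch means. The weights do not depend on the data. The construction uses one quantile per test sample and three auxiliary random inputs. As a consequence, on batches of size $n$, a network with $\mathrm{polylog}(n)$ neurons undoes every smooth corruption with a strongly convex potential at the minimax rate. Any method that only rescales and shifts the neurons of a ReLU network, including TTN, TENT and SAR, needs $n^{\Omega(1)}$ neurons for the same accuracy, even if it is shown the clean data.

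## 1. Introduction

Test-time adaptation (TTA) adjusts a model to a shifted distribution using an unlabeled test batch. Test-time normalization (TTN) resets the mean and variance of each channel [2, 3]. Mehrbod et al. [1] introduced AQR, which resets the quantiles instead. They proved that AQR inverts any corruption that applies an increasing function to each neuron of a hidden layer, while TTN does so only when these functions are affine.

This hypothesis is restrictive once a layer is wider than its input. Suppose a corruption $\mathcal C$ of $\mathbb R^d$, $d\ge2$, satisfies $w_j\cdot\mathcal C(x)=g_j(w_j\cdot x)$ for $d+1$ weight vectors in general position. Writing $w_{d+1}=\sum_jc_jw_j$ gives $g_{d+1}(\sum_jc_jt_j)=\sum_jc_jg_j(t_j)$ for all $t\in\mathbb R^d$. This is Pexider's equation, whose monotone solutions are affine, so TTN is then exact too. The central question therefore remains. Can one-dimensional quantile maps undo corruptions that mix channels, and are they fundamentally better at it than affine maps?

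We answer both parts affirmatively. A recalibrated neuron tells each sample its rank in the batch, and we show that ranks suffice for the samples to compute and to exchange messages. Our contributions are:

- We prove that linear networks under AQR and parallel algorithms simulate each other efficiently (Theorem 1).
- We deduce that one AQR forward pass through $\mathrm{polylog}(n)$ neurons recovers clean inputs from multivariate corruptions as accurately as any unlabeled method, up to a constant (Theorem 2).
- We prove an exponential separation in network size between AQR and every method that adapts affine parameters (Theorem 3).

## 2. Related Work

TTN [2, 3] re-estimates normalization statistics, while TENT [4] and SAR [5] tune affine parameters by entropy minimization. AQR [1] builds on the percentile maps of neuron editing [6]. Danda et al. [7] address the joint distribution by matching geometric quantiles. However, they train an adapter by backpropagation, and their guarantee assumes that the adapter family can reconstruct the data and is identifiable.

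Iterative distribution transfer [8] alternates rotations with coordinate-wise quantile maps, and so amounts to AQR in a deep orthogonal network. For its small-step version, Thurin et al. [9] prove error bounds that decay polynomially with depth when both distributions are Gaussian. We choose the weights deliberately and obtain polylogarithmic depth for densities that are merely bounded above and below.

Tuning normalization layers is expressive [10], and layer normalization alone makes a linear network nonlinear [11]. These results concern functions of one input. Pfrommer et al. [12] show experimentally that normalization can carry messages between positions. The idea of characterizing an architecture by a parallel machine is due to work on graph networks [13] and transformers [14], and Theorem 1 is closest in spirit to [14]. Those simulations allow arbitrary local functions and use layers designed for communication. Here both computation and communication come from recalibration alone.

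The rate in Theorem 2 is the minimax rate for smooth transport maps, found by Hütter and Rigollet [15] (see also [16]). The algorithm we compile follows their wavelet semi-dual approach, with $H^1$ gradient steps as in Jacobs and Léger [17]. The point of Theorem 2 is that recalibrating a very small fixed network reaches this rate. Our lower bounds use bump perturbations as in [15] and the VC-dimension method of [18, 19].

## 3. Methodology

The batch size is $n=2^k\ge4$. Inputs are digital, $x=(x^1,\dots,x^d)\in\mathcal X=\{0,\dots,2^b-1\}^d$. Every input, whether source or test, is extended by a fresh *dither* $(u,v,\beta)$ of independent variables. Here $u,v$ are uniform on $[0,1]$ and $\beta$ is Bernoulli$(1/4)$.

A *linear network* is a sequence of $N$ neurons with skip connections. The pre-activation $a_j$ is an affine function of the extended input and of the earlier neuron values $h_1,\dots,h_{j-1}$. The output is affine in the extended input and all the $h_j$. In the *frozen* network, $h_j=a_j$.

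### 3.1. Setup Phase: Source Quantiles

Let $S$ be a list of $n$ source samples. Let $H_j$ be the exact quantile function of $a_j$ in the frozen network, when $x$ is uniform on $S$ and the dither is independent of $x$. We store $H_j((r+\frac12)/n)$ for $r=0,\dots,n-1$.

### 3.2. Inference Phase: Recalibrating Every Neuron

Neurons are processed in order. A test sample whose pre-activation $a_j$ has rank $r\in\{0,\dots,n-1\}$ in the batch receives
$$h_j=H_j\big((r+\tfrac12)/n\big).$$
This is the map of [1] with one knot per test sample, placed at mid-rank levels. Our networks almost surely produce no ties.

### 3.3. Parallel Adaptation Algorithms

We use the standard hypercube model. Processor $i\in\{0,\dots,n-1\}$ has address bits $i_0,\dots,i_{k-1}$, and $i^{(t)}$ denotes $i$ with bit $t$ flipped. A *program* of length $T$ is a list of $T$ instructions, executed simultaneously by all processors. Each instruction creates one memory bit, which is one of:

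1. a constant or an address bit;
2. the AND, OR or NOT of existing local bits;
3. a copy of a specified memory bit of processor $i^{(t)}$.

On $B$-bit words, programs of length $\mathrm{poly}(B,k)$ can do arithmetic, sort, read from arbitrary addresses, and write to arbitrary addresses with colliding values added [20–22].

List the source samples $s_0,\dots,s_{n-1}$ in increasing order of $\mathrm{key}(s)=\sum_c2^{(b+1)(c-1)}s^c$. List the test samples $x_0,\dots,x_{n-1}$ in increasing order of $v$, which is a uniformly random order. Processor $i$ starts with $x_i-x_0$ and $s_i-s_0$, and ends with an output $y_i\in\mathcal X$. Bars denote averages over $i$.

### 3.4. A Multivariate Corruption Model

**Setting.** Fix $d\ge3$, $\alpha>1$ and $\kappa\ge\kappa_0(d,\alpha)$, and let $\Omega=[0,1]^d$. The source distribution $P$ has a density on $\Omega$ with values in $[1/\kappa,\kappa]$. The list $S$ consists of the origin and $n-1$ independent draws from $P$. Constants $c,C>0$ depend only on $(d,\alpha,\kappa)$.

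**Corruption model.** Clean inputs $z_i\sim P$ are drawn independently, and we observe
$$x_i=\nabla\psi(z_i),\qquad \|\psi\|_{C^{\alpha+1}(\Omega)}\le\kappa,\qquad\nabla^2\psi\succeq I/\kappa .$$
Gradients of convex functions are the multivariate counterpart of increasing functions, and they are determined by the source and target distributions [23]. They include pixel-wise tone curves, symmetric positive definite filters such as mild blur, and sums of these. Networks receive the data rounded to multiples of $2^{-k^2}$. After a fixed affine change of units, the data lie in $\mathcal X$ with $b=k^2+O(1)$.

**Main objective.** For a method with outputs $\hat z_i$, we compare
$$\mathrm{MSE}=\sup_{P,\psi}\ \mathbb E\,\frac1n\sum_i|\hat z_i-z_i|^2\qquad\text{with}\qquad\rho_n=n^{-2\alpha/(2\alpha-2+d)}.$$

## 4. Main Results

### 4.1. AQR as a Parallel Computer

**Theorem 1 (Universality).** *For every program of length $T$ there is a linear network with $O(T+dk(b+k))$ neurons, depending only on the program, with the following properties.*

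*(a) The frozen network outputs $x$.*

*(b) For every $S$ and every test batch, almost surely, the output under AQR on sample $i$ is exactly $y_i-\bar y+\bar s$.*

*Conversely, suppose the weights, inputs and stored quantiles of an $N$-neuron linear or ReLU network have $B$ bits. Then its inference phase is executed by a program of length $\mathrm{poly}(N,B,d,k)$, in which processor $r$ starts with one test input and the $r$-th stored quantile of each neuron.*

The proof is in App. A. By (a), the frozen network can be placed in front of a trained classifier without changing its predictions.

**Remark (batch means).** Translating the test batch changes no rank in a linear network. Without ties, the batch mean of each neuron is fixed by $S$. Hidden neurons therefore cannot read the position of the batch or steer the mean output, which is why differences and centering appear in the theorem.

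**Remark (ReLU networks).** Add a large bias to each neuron and subtract it downstream. AQR returns values in the frozen range, so a ReLU placed after it has no effect. Theorems 1 and 2 thus also hold for ReLU networks.

### 4.2. Optimal Recovery

**Theorem 2 (Minimax recovery in one forward pass).** *There is a linear network with $C(\log n)^{O(1)}$ neurons, depending only on $(n,d,\alpha,\kappa)$, that computes the identity when frozen and satisfies $\mathrm{MSE}\le C\rho_n$ under AQR. Every method that observes only $S$ and the corrupted batch has $\mathrm{MSE}\ge c\rho_n$.*

The upper bound is proved in App. B and the lower bound in App. C.

### 4.3. Comparison with TTN

A *$K$-piece method*, $K\ge2$, uses any fixed weights, wired as in Sec. 3, and sets $h_j=g_j(a_j)$. Each $g_j$ is piecewise affine with at most $K$ pieces and is shared by the batch. It may be chosen in any way, even from the clean inputs. On a ReLU network with BatchNorm, TTN, TENT and SAR are 2-piece methods.

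**Theorem 3 (Exponential separation).** *A $K$-piece method with $N$ neurons and $KN^2\log K\le cn$ has*
$$\mathrm{MSE}\ge c\,(KN^2\log K)^{-2\alpha/d}.$$
*Hence $\mathrm{MSE}=O(\rho_n)$ requires $KN^2\log K=\Omega\big(n^{d/(2\alpha-2+d)}\big)$.*

For error $\varepsilon^2$ at the optimal batch size, AQR needs $\mathrm{polylog}(1/\varepsilon)$ neurons and TTN needs $\Omega(\varepsilon^{-d/(2\alpha)})$. The lower bound also applies to AQR with a fixed number of percentiles, so fine granularity is necessary for Theorem 2.

## 5. Conclusion

Treating channels separately does not confine AQR to channel-wise corruptions. With suitable weights it (1) runs any parallel adaptation algorithm, (2) inverts multivariate corruptions at the optimal rate, and (3) does so with exponentially fewer neurons than affine adaptation.

These are results about expressive power. The weights are constructed, and the construction uses a dither, exact source quantiles and high-precision arithmetic. The constants in Theorem 2 grow with $d$, and we report no experiments. Whether training can find weights that exploit this capacity remains open.

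## Appendix A. Simulation of Parallel Programs by AQR

**Setting and Notation.** A *signal* is a linear combination, with data-independent coefficients, of the inputs and the neurons built so far. It has a *frozen value*, which is a function of one input. It also has a *test value* in $\mathbb R^n$, indexed by address. A signal is *silent* if its frozen value is identically zero. Expectations refer to the setup phase, and $\chi_t(i)=2i_t-1$.

**Proof Strategy and Key Lemmas.** A neuron's pre-activation determines both its stored quantiles and its test ranks. We first gain separate control of the two. We then encode each bit by the relative order of two samples, a form of the classical dual-rail encoding.

**Lemma 1 (Erasure).** *With $d+3$ neurons we obtain, for each $g\in\{v,\beta,x^1,\dots,x^d\}$, a signal $Z_g$ with frozen value $g$ and constant test value $\mathbb Eg$.*

*Proof.* Let $U$ be the neuron with pre-activation $u$. Its test values are the levels $(r+\frac12)/n$. Put $\delta=2^{-b-k-2}$, so that $0\le\delta g\le\frac1{4n}$. Let $U_g$ be the neuron with pre-activation $U+\delta g$. The test ranks of this pre-activation are those of $U$.

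Its frozen value is $u+\delta g$, and by independence
$$\Pr(u+\delta g\le t)=t-\delta\,\mathbb Eg\qquad\text{for }t\in[\tfrac1{4n},1].$$
The stored quantiles are therefore $(r+\frac12)/n+\delta\,\mathbb Eg$. Take $Z_g=(U_g-U)/\delta$. ∎

**Intuition:** A perturbation too small to change any rank is erased by AQR, but it survives in the frozen network.

**Lemma 2 (Rank Gates).** *Let $w\in\mathbb R^n$ have distinct entries and be, up to an additive constant, the test value of a silent signal. One neuron each gives silent signals with test values*
$$R(w)=\mathrm{rank}(w)-\tfrac{n-1}2,\qquad G(w)=\mathbf 1\{\mathrm{rank}(w)\ge\tfrac{3n}4\}-\tfrac14 .$$
*Up to additive constants, $(v_i)$, $(x_i^c)$ and $(\mathrm{key}(s_i))$ are test values of silent signals.*

*Proof.* Extend $Z_g$ linearly in $g$, and let $W$ be the silent signal for $w$. A neuron $h$ with pre-activation $Z_g+W$ has frozen value $g$ and test ranks $\mathrm{rank}(w)$. Thus $h-Z_g$ is silent. Its test value is the quantile of $g$ at level $(\mathrm{rank}(w)+\frac12)/n$, minus $\mathbb Eg$. The choices $g=v$ and $g=\beta$ give $R$ and $G$.

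The signals $v-Z_v$ and $x^c-Z_{x^c}$ are silent. Finally, $g=\mathrm{key}(x)$ and $W=v-Z_v$ give $\mathrm{key}(s_i)$ up to a constant. ∎

Call a vector $w$ *available* if $w-\bar w$ is the test value of a fixed linear combination of $R$ and $G$ gates already built. These gates have mean zero, so it suffices to check this up to an additive constant.

**Lemma 3 (Addresses).** *With $O(k^2)$ neurons, all $\chi_t$ and all products $\chi_t\chi_\ell$ become available.*

*Proof.* The gate $R(v)$ makes $\pi(i)=i$ available. Let $\pi$ be any available permutation of $\{0,\dots,n-1\}$. Then $G(\pi)$ marks its top quarter, and $G(\pi-nG(\pi))$ marks the next quarter. Their sum gives the leading bit $m$ of $\pi$. The vector $2\pi-(n-1)m$ is $\pi$ with its bits cyclically rotated, so $k$ repetitions give every $i_t$.

For $t\ne\ell$, exactly $n/4$ addresses have $i_t=i_\ell=1$. Hence $G(n(i_t+i_\ell)+i)=i_ti_\ell-\frac14$. ∎

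**Lemma 4 (Comparison and Exchange).** *(a) Let $w$ be an available vector plus a fixed multiple of $(x_i^c)$ or $(\mathrm{key}(s_i))$. If $w(i)\ne w(i^{(t)})$ for all $i$, one neuron makes the following vector available:*
$$\mathrm{cmp}_t(w)(i)=\mathrm{sgn}\big(w(i)-w(i^{(t)})\big).$$
*(b) If $f\in\{\pm1\}^n$ is available, two neurons make $i\mapsto f(i^{(t)})$ available.*

*Proof.* (a) Let $p(i)$ be the integer obtained by deleting bit $t$ of $i$. It is available by Lemma 3. Let $\Lambda$ exceed the range of $w$ for all possible data. Then $\Lambda p+w$ has distinct entries, and its rank vector is $2p+(1+\mathrm{cmp}_t(w))/2$.

(b) The sum $\mathrm{cmp}_t(2f+\chi_t)+\mathrm{cmp}_t(2f-\chi_t)$ equals $2f(i)$ if $f(i)\neq f(i^{(t)})$, and $0$ otherwise. It therefore equals $f(i)-f(i^{(t)})$. ∎

Call $f\in\{\pm1\}^n$ *$t$-stored* if it does not depend on bit $t$ and $\chi_tf$ is available. Write $f|_{\ell=e}$ for $f$ evaluated with address bit $\ell$ set to $e$.

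**Lemma 5 (Stored Bits).** *Let $\ell\ne t$. The constants $\pm1$ and $\chi_\ell$ are $t$-stored. With $O(1)$ neurons we can:*

*(a) $t$-store the AND, OR or NOT of $t$-stored bits;*

*(b) $t$-store $i\mapsto f(i^{(\ell)})$ and $f|_{\ell=e}$, given a $t$-stored $f$;*

*(c) $\ell$-store a $t$-stored $f$ that does not depend on bit $\ell$.*

*Proof.* The first claim is Lemma 3.

(a) Negation is free. A sum of three signs is nonzero, so
$$\mathrm{cmp}_t\big(\chi_t(f_1+f_2+f_3)\big)=\chi_t\,\mathrm{maj}(f_1,f_2,f_3).$$
Taking $f_3=\mp1$ gives AND and OR.

(b) Apply Lemma 4(b) to $\chi_tf$ along bit $\ell$. The restriction is a Boolean function of $f(i)$, $f(i^{(\ell)})$ and $\chi_\ell$.

(c) By (a), we can $t$-store $\chi_\ell f$, so $\chi_t\chi_\ell f$ is available. This says that $\chi_tf$ is $\ell$-stored. Multiply it by the $\ell$-stored bit $\chi_t$, using (a) again. ∎

Call an arbitrary $f\in\{\pm1\}^n$ *held* if both $f|_{0=0}$ and $f|_{0=1}$ are $0$-stored.

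**Lemma 6 (Instructions).** *(a) If the operands of an instruction are held, $O(1)$ neurons make its result held. (b) If $f$ does not depend on bit $t$, then $O(1)$ neurons convert between "held" and "$t$-stored".*

*Proof.* (a) Apply Lemma 5 to both restrictions. The restrictions of the address bit $i_0$ are constants, and copying across bit $0$ swaps the two restrictions.

(b) The case $t=0$ is immediate. For $t\neq0$, a $t$-stored $f$ becomes held by Lemma 5(b,c). Conversely, both restrictions of a held $f$ can be $t$-stored by Lemma 5(c), and $f$ is a Boolean function of them and $\chi_0$. ∎

**Proof of Theorem 1.**

**Step 1: Loading the Data.** Let $w$ be one of the integer vectors $(x_i^c)$ or $(\mathrm{key}(s_i))$, with values in $[0,2^B)$. For each $t$, put $D_t=w|_{t=1}-w|_{t=0}$. We $t$-store the binary digits of $D_t+2^B$, starting from the most significant.

Each digit is determined by $\mathrm{sgn}(D_t-\vartheta)$, where the half-integer threshold $\vartheta$ is an affine function of the earlier digits. Thus $\chi_t\vartheta$ is available, there are no ties, and
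$$\mathrm{cmp}_t(2w-\chi_t\vartheta)=\chi_t\,\mathrm{sgn}(D_t-\vartheta).$$
Lemma 6(b) makes these digits held. Now compute
$$A_0=0,\qquad A_{t+1}=i_tD_t+A_t|_{t=0}.$$
By induction, $A_t(i)=w(i)-w(i')$, where $i'$ is $i$ with its lowest $t$ bits cleared. So $A_k(i)=w(i)-w(0)$ is held after $O(kB)$ neurons.

Adding $\mathrm{key}(2^b,\dots,2^b)$ to $\mathrm{key}(s_i)-\mathrm{key}(s_0)$ gives a number whose digits in base $2^{b+1}$ are $s_i^c-s_0^c+2^b$. The entire initial memory is therefore held after $O(dkb)$ neurons.

**Step 2: Running the Program.** By Lemma 6(a), the digits of the outputs $y_i$ are held after $O(T)$ further neurons.

**Step 3: Writing the Output.** We use the Haar expansion of each coordinate of $y$. Put $\Sigma_0=y$ and
$$\Sigma_{t+1}(i)=\Sigma_t(i)+\Sigma_t(i^{(t)}),\qquad m_t(i)=\chi_t(i)\big(\Sigma_t(i)-\Sigma_t(i^{(t)})\big).$$
Then $2^{-t}\Sigma_t-2^{-t-1}\Sigma_{t+1}=2^{-t-1}\chi_tm_t$, and summing over $t$ gives
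$$y-\bar y=\sum_{t=0}^{k-1}2^{-t-1}\chi_tm_t .$$
The digits of $m_t+2^{b+k}$ are computed by $O(b+k)$ instructions for each $t$, and they do not depend on bit $t$. By Lemma 6(b) they can be $t$-stored, which makes $\chi_tm_t$ available.

After $O(dk(b+k))$ neurons we therefore have silent signals $Y^c$ with test values $y_i^c-\bar y^c$. The network outputs $Z_{x^c}+Y^c$. Its frozen value is $x^c$, and its test value is $\bar s^c+y_i^c-\bar y^c$. Ties occur only if two values of $u$ or two values of $v$ coincide, which has probability zero.

**Step 4: The Converse.** For each neuron, compute $a_j$ locally and sort the pairs ($a_j$, address). Processor $r$ replaces the value it receives by the $r$-th stored quantile. Sort back by address and apply the activation. ∎

## Appendix B. Upper Bound for Multivariate Corruptions

**Main Theoretical Goal.** We give a program of polylogarithmic length with mean squared error at most $C\rho_n$, and then apply Theorem 1. We may assume that $n$ is large.

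**Setting and Notation.** The origin has the smallest key, so $s_0=0$ and the program sees the source samples themselves. Condition on $z_0$. The program sees $\xi_i=x_i-x_0=\nabla\psi_*(z_i)$, where $\psi_*(z)=\psi(z)-x_0\cdot z-\text{const}$ is normalized by $\int_\Omega\psi_*=0$.

Take a sufficiently regular orthonormal wavelet basis on $\Omega$ [24], and multiply each function of level $j$ by $2^{-j}$. Call the resulting functions $e_\lambda$, with levels $|\lambda|$, and write $\psi_\theta=\sum_\lambda\theta_\lambda e_\lambda$. We use three standard facts [24, 25].

- **(W1)** $\|\psi_\theta\|_{H^1(\Omega)}\asymp|\theta|$, the $\ell^2$ norm of $\theta$.
- **(W2)** Level $j$ has $O(2^{jd})$ functions, and each point lies in $O(1)$ of their supports. Also $\|\nabla^me_\lambda\|_\infty\le C2^{j(d/2-1+m)}$ for $m\le3$.
- **(W3)** The coefficients $\theta_*$ of $\psi_*$ satisfy $|\theta_{*\lambda}|\le A2^{-|\lambda|(\alpha+d/2)}$, with $A=A(d,\alpha,\kappa)$.

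Under the bounds in (W3), level $j$ contributes at most $C2^{-j(\alpha-1)}$ to the Hessian. Fix $j_1$ so that the levels above $j_1$ contribute at most $1/(8\kappa)$ in total. The coarse part of $\theta_*$ then lies in a fixed, finite-dimensional, compact convex set on which the Hessian is at least $7I/(8\kappa)$. Enclose this set in a polytope on which the Hessian is at least $5I/(8\kappa)$.

Let $\Theta$ be the product of this polytope with the intervals in (W3) for $|\lambda|>j_1$. Then $\theta_*\in\Theta$, and
$$\nabla^2\psi_\theta\succeq I/(2\kappa),\qquad\|\psi_\theta\|_{C^2}\le C\qquad(\theta\in\Theta).$$

For $\theta\in\Theta$, $z\in\Omega$ and $\xi=\nabla\psi_*(z)$, define
$$m=\operatorname*{argmax}_{z'\in\Omega}\{\xi\cdot z'-\psi_\theta(z')\},\qquad\nu=\xi-\nabla\psi_\theta(m),\qquad\tilde m=m-\tau\nu,$$
where $\tau\in(0,1)$ is a small constant. We write $m_\theta(\xi)$ when the dependence matters. By optimality, $\nu$ lies in the outward normal cone of $\Omega$ at $m$. Put $f=\psi_\theta-\psi_*$ and $\gamma(z)=|\nabla f(z)|$. The function $\gamma$ is bounded and Lipschitz, uniformly in $\theta$.

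**Proof Strategy and Key Lemmas.** The point $m$ estimates $z$, but its law can concentrate on the boundary. The reflected point $\tilde m$ avoids this and yields a contracting update.

**Lemma 7 (Approximate Inverse).** *We have $|m-z|\le2\kappa\gamma(z)$ and $|\nu|\le C\gamma(z)$. For small $\tau$, we have $\tilde m\in\Omega$, and when $z\sim P$ the law of $\tilde m$ has density at most $C_\tau$.*

*Proof.* Substitute $\xi=\nabla\psi_\theta(z)-\nabla f(z)$ into $\nu\cdot(z-m)\le0$. Strong convexity gives $|z-m|^2/(2\kappa)\le\gamma|z-m|$. Hence $|\nu|\le\gamma+C|z-m|\le C\gamma$.

Choose $\tau$ so that $\tau|\nu|\le\frac12$. The point $w=m+\tau\nu$ has projection $\Pi_\Omega w=m$, so
$$\xi=\nabla\psi_\theta(\Pi_\Omega w)+(w-\Pi_\Omega w)/\tau .$$
Thus $\xi$ is a Lipschitz function of $w$. So is $z$, by strong convexity of $\psi_*$. It follows that $w$ has bounded density. Finally, $\tilde m$ is $w$ reflected into $\Omega$ across the faces of the cube, by one of $3^d$ isometries. ∎

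For $z\sim P$, define
$$F_\lambda(\theta)=\mathbb E\,e_\lambda(z)-\mathbb E\,e_\lambda(\tilde m)+\int_\Omega\psi_\theta\int_\Omega e_\lambda .$$

**Lemma 8 (Contraction).** *There are constants $\tau,\eta>0$ and $q<1$ such that $|\theta-\eta F(\theta)-\theta_*|\le q|\theta-\theta_*|$ for all $\theta\in\Theta$.*

*Proof.* By convexity of $\psi_*$ and the definition of $m$, every $z'\in\Omega$ satisfies
$$f(m)-f(z)\le\psi_\theta(z')-\psi_\theta(z)-\xi\cdot(z'-z)\le\nabla f(z)\cdot(z'-z)+C|z'-z|^2 .$$
Put $\omega(z)=\min\{\gamma(z),\mathrm{dist}(z,\partial\Omega)\}$. Taking $z'$ at distance $c\,\omega(z)$ from $z$ in the direction $-\nabla f(z)$ gives $f(z)-f(m)\ge c\,\omega(z)^2$.

To compare $\omega$ with $\gamma$, let $o$ be the center of $\Omega$ and set $\Gamma(z)=z-\epsilon\gamma(z)(z-o)$. For a small constant $\epsilon$, the map $\Gamma$ sends $\Omega$ into itself, and $\Gamma-\mathrm{id}$ is $\frac12$-Lipschitz. Moreover, $\mathrm{dist}(\Gamma z,\partial\Omega)\ge\epsilon\gamma(z)/2$ and $\gamma(\Gamma z)\ge\gamma(z)/2$. Therefore
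$$\int_\Omega\omega^2\ge2^{-d}\int_\Omega(\omega\circ\Gamma)^2\ge c\int_\Omega\gamma^2 .$$

The segment from $m$ to $\tilde m$ has length at most $C\tau\gamma(z)$ and lies within distance $C\gamma(z)$ of $z$. Hence $|f(\tilde m)-f(m)|\le C\tau\gamma(z)^2$. None of these constants depends on $\tau$. Fixing $\tau$ small and using Poincaré's inequality and (W1), we obtain a constant $\mu>0$ with
$$\langle F(\theta),\theta-\theta_*\rangle=\mathbb E[f(z)-f(\tilde m)]+\Big(\int_\Omega f\Big)^2\ge\mu|\theta-\theta_*|^2 .$$

For the upper bound we use Loeper's inequality ([26]; [27, Sec. 5.5]). If probability measures $P_1,P_2$ on a compact convex set have densities at most $D$, then
$$\int g\,d(P_1-P_2)\le\sqrt D\,\|\nabla g\|_{L^2}\,W_2(P_1,P_2).$$
By Lemma 7, it applies to the laws of $z$ and $\tilde m$, whose $W_2$ distance is at most $C\|\nabla f\|_{L^2}$. Testing with finite combinations of the $e_\lambda$ and using (W1) gives $|F(\theta)|\le M|\theta-\theta_*|$ for a constant $M>\mu$. Take $\eta=\mu/M^2$ and $q^2=1-\mu^2/M^2$. ∎

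**Proof of the Upper Bound in Theorem 2.**

**Step 1: The Algorithm.** Choose $2^J\asymp n^{1/(2\alpha-2+d)}$. Let $\Theta_J$ consist of the points of $\Theta$ that vanish above level $J$, and let $\Pi$ be the projection onto $\Theta_J$. Choose $L=O(\log n)$ with $q^L\le1/n$.

From one half of the test batch, excluding sample $0$, take disjoint groups of sizes $n_l=\lfloor n/(5(L-l)^2)\rfloor$ for $0\le l<L$. Starting from a fixed $\theta^0\in\Theta_J$, iterate
$$\theta^{l+1}=\Pi(\theta^l-\eta\hat F^l).$$
Here $\hat F^l$ is $F(\theta^l)$ restricted to levels at most $J$, with its two expectations replaced by averages. The first is taken over $s_1,\dots,s_{n-1}$, and the second over group $l$. Output $y_i=m_{\theta^L}(\xi_i)$ on the other half of the batch. Then exchange the roles of the halves.

**Step 2: Statistical Error.** By (W2) and (W3), $|\Pi\theta_*-\theta_*|^2\le C2^{-2J\alpha}\le C\rho_n$. Also $\sum_{|\lambda|\le J}e_\lambda^2\le C2^{J(d-2)}\le Cn\rho_n$ pointwise.

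Let $\zeta_l$ be the sampling error of $\hat F^l$. Its source term does not involve $\theta^l$, and group $l$ is independent of $\theta^l$. Hence
$$\mathbb E|\zeta_l|^2\le Cn\rho_n/n_l\le C(L-l)^2\rho_n.$$
The projection $\Pi$ is nonexpansive and ignores levels above $J$, so Lemma 8 gives
$$|\theta^{l+1}-\theta_*|\le q|\theta^l-\theta_*|+\eta|\zeta_l|+C\sqrt{\rho_n}.\tag{1}$$
Since $\sum_jjq^{j-1}<\infty$, Minkowski's inequality yields $\mathbb E|\theta^L-\theta_*|^2\le C\rho_n$.

For $i\ne0$, the sample $z_i$ is independent of the iterate used to correct it. Lemma 7 and (W1) then give $\mathbb E|y_i-z_i|^2\le C\rho_n$. Sample $0$ contributes at most $d/n\le C\rho_n$ to the average.

**Step 3: Program Length.** There are $O(2^{Jd})\le n$ coefficients, so we keep each on its own processor. By (W2), evaluating $\nabla\psi_\theta$ at one point per processor takes $O(k)$ rounds of reads, and accumulating $\hat F^l$ takes $O(k)$ rounds of additive writes.

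The one-dimensional factors of the $e_\lambda$ are finite combinations of translates and dilates of one Daubechies scaling function. By its refinement equation, their values and derivatives at $B$-bit points are given by products of $O(B)$ fixed matrices.

The point $m$ is found to accuracy $2^{-k^2}$ by $O(k^2)$ steps of projected gradient ascent, which contracts by a constant factor. The projection $\Pi$ clips the fine coefficients and applies a fixed piecewise-affine map to the coarse ones. With $O(k^2)$-bit words, the program therefore has length $Ck^{O(1)}$.

Each update and output is Lipschitz in the iterate and the data, with constant $n^{O(1)}$. Rounding thus perturbs it by $n^{O(1)}2^{-k^2}\le1/n$. If rounding moves a stored iterate outside $\Theta_J$, let $\theta^l$ denote its projection, which is equally close to it. These errors are absorbed by the last term of (1) and by the bound on the outputs.

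**Step 4: Compilation.** Theorem 1 gives a network with $Ck^{O(1)}$ neurons and outputs $\hat z_i=y_i-\bar y+\bar s$. Centering does not increase a sum of squares, so
$$\frac1n\sum_i|\hat z_i-z_i|^2\le\frac1n\sum_i|y_i-z_i|^2+|\bar s-\bar z|^2 .$$
The last term has expectation at most $C/n\le C\rho_n$. ∎

## Appendix C. Lower Bounds

**Setting and Notation.** Let $P$ be uniform on $\Omega$. Fix $g\in C_c^\infty((0,1)^d)$ with $\partial_1g=1$ on $[\frac14,\frac34]^d$. Divide $\Omega$ into $M=h^{-d}$ cubes $o_j+h[0,1]^d$, and call $o_j+h[\frac14,\frac34]^d$ the *core* of cube $j$. For $\sigma\in\{\pm1\}^M$ and a small constant $a>0$, put
$$\varphi_\sigma(x)=\tfrac12|x|^2+ah^{\alpha+1}\sum_j\sigma_j\,g\big((x-o_j)/h\big).$$
The perturbation has $C^{\alpha+1}$ norm $O(a)$. Hence $\nabla\varphi_\sigma$ is a diffeomorphism preserving each small cube. By the inverse function theorem, the convex conjugate $\psi_\sigma=\varphi_\sigma^*$ satisfies the assumptions of Sec. 3.4 once $\kappa\ge\kappa_0(d,\alpha)$.

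Under the corruption $\nabla\psi_\sigma$, the test input $x$ has density $q_\sigma=\det\nabla^2\varphi_\sigma\ge\frac12$. Its clean version is $z=\nabla\varphi_\sigma(x)$. In particular,
$$z^1-x^1=\sigma_j\,ah^\alpha\qquad\text{on core }j.\tag{2}$$

**Proof of the Lower Bound in Theorem 2.** We use Assouad's argument with $1/h=\lceil n^{1/(2\alpha-2+d)}\rceil$. The law of $S$ does not depend on $\sigma$.

Flipping $\sigma_j$ changes $q_\sigma$ by $O(h^{\alpha-1})$ on one cube. The squared Hellinger distance between the two densities is therefore $O(h^{2\alpha-2+d})=O(1/n)$. So, for any sample $i$, the two laws of the other test samples have total variation distance at most $1-c$.

Under both hypotheses, $x_i$ has density at least $\frac12$ on core $j$. By (2), any estimate there is wrong by at least $ah^\alpha$ under one of them. The two expected squared errors on this core thus sum to at least $ch^{d+2\alpha}$. Averaging over $\sigma$ and summing over $j$ gives $\mathrm{MSE}\ge ch^{2\alpha}\ge c\rho_n$. ∎

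**Proof of Theorem 3.**

**Step 1: Capacity.** Each choice of $g_1,\dots,g_N$ determines the set $A$ of extended inputs on which the first output coordinate exceeds $x^1$. These sets have $p\le3KN$ real parameters, namely the slopes, intercepts and breakpoints.

Once a piece is selected at every neuron, all pre-activations and outputs are polynomials of degree at most $N+1$. Here we regard the rounded input as additional coordinates of the instance. Membership in $A$ is thus a Boolean formula in at most $K^N(NK+1)$ polynomial inequalities.

By [18, Thm. 2.2], a class with $p$ parameters defined by a formula in $m$ inequalities of degree at most $D$ has VC dimension at most $2p\log_2(8eDm)$. Our class therefore has VC dimension at most $V=\lceil CKN^2\log K\rceil$.

**Step 2: A Hard Corruption.** Choose $h$ so that $V\le M\le CV$ and $(eM/V)^Ve^{-M/8}<\frac12$. Say that $A$ *errs* at a point of core $j$ if membership in $A$ disagrees with the statement $\sigma_j=1$. We claim that, for some $\sigma$, every $A$ errs with probability at least $\frac18$ at a uniform point of the cores with a random dither.

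Otherwise, choose for each $\sigma$ a set $A_\sigma$ with smaller error. Draw $\sigma$ uniformly, and independently draw one dithered point from each core. By Markov's inequality, $A_\sigma$ errs on at most $M/4$ of these points with probability at least $\frac12$.

However, by Sauer's lemma, the class produces at most $(eM/V)^V$ sign patterns on any fixed $M$ points. By Hoeffding's inequality, $\sigma$ lies within Hamming distance $M/4$ of a given pattern with probability at most $e^{-M/8}$. A union bound contradicts the choice of $M$.

**Step 3: Error on the Batch.** Fix this $\sigma$. The cores have total volume $2^{-d}$ and $q_\sigma\ge\frac12$. Every $A$ therefore errs at a test sample with probability at least $2^{-d-4}$.

The error sets also have VC dimension at most $V$. If $n\ge CV$, the VC uniform convergence theorem shows that, with probability at least $\frac12$, every $A$ simultaneously errs on at least $2^{-d-5}n$ test samples. This covers every way of choosing the $g_j$.

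By (2), each such sample has squared error at least $a^2h^{2\alpha}$. Hence
$$\mathrm{MSE}\ge ch^{2\alpha}\ge cV^{-2\alpha/d}.$$
The last assertion of the theorem follows by comparing this with $\rho_n$. It holds trivially when $KN^2\log K>cn$. ∎
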